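# Sharp Limits of Displacement Rank for Structured Kernel Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much error displacement rank can remove from structured random features for the Gaussian kernel. We measure the mean squared error in excess of that of a dense Gaussian matrix, in units where a Gaussian circulant has excess $1$. For the Toeplitz-like semi-Gaussian matrices of Choromanski and Sindhwani, the least excess at displacement rank $r$ is, in high dimension, exactly $\frac13+\frac{2}{3r^2}$. These matrices therefore do not approach Gaussian quality at any rank. Over all jointly Gaussian Toeplitz-like matrices the least excess is $1/r$, and we attain it at the same cost. A lower bound of order $1/r$ holds for all normal displacement operators with disjoint spectra, including the Vandermonde and Cauchy structures. Joint Gaussianity is the obstruction: without it, an exactly unbiased matrix of displacement rank two beats the dense Gaussian matrix.

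## 1 Introduction

An $n\times n$ random matrix $T$ defines the feature map
$$\Psi(x)=n^{-1/2}\exp(\mathrm iTx),\qquad x\in\mathbb R^n,$$
with the exponential taken entrywise. If $T$ has independent standard Gaussian entries, then $\operatorname{Re}\Psi(z)^*\Psi(x)$ is an unbiased estimate of the Gaussian kernel (Rahimi & Recht, 2007). Evaluating $\Psi$ then takes quadratic time. Fastfood (Le et al., 2013) and circulant matrices reduce this to $O(n\log n)$, but increase the variance.

Choromanski & Sindhwani (2016), cited below as [CS], place these constructions in a common framework, the $\mathcal P$-model. They propose the displacement rank $r$ as the parameter that trades time against variance. Their Toeplitz-like semi-Gaussian matrices use $rn$ Gaussians and $O(rn\log n)$ time. They argue, from a coherence bound and from experiments, that these matrices approach fully Gaussian quality as $r$ grows. Choromanski & Fagan (2016) give the same coherence explanation of the role of $r$.

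For square blocks, the variance bound in [CS] is too coarse to decide this. Later work includes a lower bound on the embedding dimension of Toeplitz Johnson–Lindenstrauss maps (Freksen & Larsen, 2017) and tail bounds for Fastfood that are optimal up to logarithms (Mahabadi et al., 2026). We know of no earlier lower bound on the variance in terms of displacement rank.

We prove the following.

- **The semi-Gaussian family saturates.** Its optimal excess error is $\frac13+\frac2{3r^2}$ times that of a circulant. Its coherence is at least $1-3/n$ at every rank, so the coherence bound [CS, Theorem 4.4] fails.
- **The optimal law is $1/r$.** It holds with constant one over all Toeplitz-like $\mathcal P$-models when $r=o(n/\log n)$, which is the whole range in which the cost $rn\log n$ is subquadratic. Other normal displacement operators can improve it by at most a constant factor.
- **Outside the $\mathcal P$-model the excess can be negative.** We keep every row exactly Gaussian and change only the coupling between rows. Rank two then beats independent features, and higher ranks approach the guarantee of orthogonal random features.

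## 2 Background and Preliminaries

### 2.1 Random Features and Excess Error

We take the bandwidth to be one and write $x-z=\sqrt\lambda\,u$ with $|u|=1$, so the kernel value is $e^{-\lambda/2}$. After an orthogonal preprocessing $R$, the estimate is
$$\tilde{\mathcal K}=\frac1n\sum_i\cos\big(\sqrt\lambda\,(TRu)_i\big).$$
Throughout, $\lambda>0$ is fixed, and $n$ is a sufficiently large order of a Hadamard matrix. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\lambda$. Coordinates are indexed from $0$.

**Definition 2.1 (Excess error).** Define $\mathcal E(u)$ by
$$\mathbb E\big(\tilde{\mathcal K}-e^{-\lambda/2}\big)^2=\frac{(1-e^{-\lambda})^2}{2n}+\frac{\lambda^2e^{-\lambda}}{2n}\,\mathcal E(u).$$
Let $\bar{\mathcal E}$ be the mean of $\mathcal E(u)$ over the unit sphere.

The first term is the variance of independent features. The ratio of the two errors is $1+\big(\frac{\lambda/2}{\sinh(\lambda/2)}\big)^2\mathcal E(u)$, which is close to $1+\mathcal E(u)$ for nearby points. We prove lower bounds for $\bar{\mathcal E}$ and upper bounds for every $u$, so the average and worst cases are settled together.

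### 2.2 Structured Matrices

Let $Z$ be the cyclic shift, $Ze_a=e_{a+1 \bmod n}$. Let $W$ agree with $Z$ except that $We_{n-1}=-e_0$. Circulant and skew-circulant matrices are
$$\mathtt{circ}[g]=\sum_ag_aZ^a,\qquad \mathtt{scirc}[h]=\sum_ah_aW^a.$$
For $0\le s<n$ we have $W^s=Z^sF_s$, where $F_s$ negates the last $s$ coordinates.

The *displacement rank* of $T$ with respect to $(A,B)$ is $\operatorname{rank}(AT-TB)$. Unless stated otherwise we use the Toeplitz-like pair $(Z,W)$. Other pairs of normal matrices give the Hankel-like, Vandermonde-like and Cauchy-like classes (Pan, 2001).

### 2.3 Tools

**Theorem 2.1 (Flanders, 1962).** Let $\mathcal L$ be a complex linear space of $N_1\times N_2$ matrices, all of rank at most $r$. Then $\dim\mathcal L\le r\max(N_1,N_2)$. If $X_0\in\mathcal L$ has maximal rank, every $X\in\mathcal L$ maps $\ker X_0$ into $\operatorname{im}X_0$.

As in Le et al. (2013), we use that centered jointly Gaussian $X,Y$ satisfy
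$$\operatorname{Cov}(\cos X,\cos Y)=e^{-(\operatorname{Var}X+\operatorname{Var}Y)/2}\big(\cosh\operatorname{Cov}(X,Y)-1\big).\tag{1}$$
For $u$ uniform on the sphere and real $M$,
$$\mathbb E(u^TMu)^2=\frac{(\operatorname{tr}M)^2+\|M\|_F^2+\operatorname{tr}(M^2)}{n(n+2)}.\tag{2}$$
A polynomial $p$ of degree at most two in independent signs or Gaussians satisfies the hypercontractive inequality (O'Donnell, 2014)
$$\|p\|_4\le3\|p\|_2.\tag{3}$$
Inequality (3) also holds for $u^TMu$. To see this, write a Gaussian vector as $|g|u$ and use $\||g|^2\|_4\ge\||g|^2\|_2$.

## 3 Toeplitz-like Matrices from Gaussian Vectors

### 3.1 The $\mathcal P$-model

A $\mathcal P$-model [CS] is a sequence of matrices $P_0,\dots,P_{n-1}\in\mathbb R^{t\times n}$ with unit columns. Row $i$ of $T$ is $g^TP_i$, where $g\sim N(0,I_t)$. The pair $(\mathcal P,R)$ may be random but is independent of $g$.

Given $\mathcal P$, this is an arbitrary centered jointly Gaussian matrix with entries of variance one. We do not assume unbiasedness. The model has displacement rank at most $r$ if $T$ does almost surely. Its coherence is
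$$\mu[\mathcal P]=\max_{i\le j}\Big(\frac1n\sum_{a<b}(P_i^TP_j)_{ab}^2\Big)^{1/2}.$$

### 3.2 Examples

**Semi-Gaussian matrices [CS].** These are
$$T=\sum_{l=0}^{r-1}\mathtt{circ}[g^l]\,\mathtt{scirc}[h^l],\qquad\sum_l|h^l|^2=1.$$
The $g^l$ are independent standard Gaussian vectors. We allow any distribution of the $h^l$ that is independent of them. This includes the sparse and dense schemes of [CS].

**Comb matrices.** The comb with $r$ teeth is the semi-Gaussian matrix with $h^l=r^{-1/2}e_{\lfloor ln/r\rfloor}$.

**Strip matrices.** Split the columns into $r$ intervals whose lengths differ by at most one. Let $D_l$ be the coordinate projection onto interval $l$, and put $T=\sum_l\mathtt{circ}[g^l]D_l$. Then
$$ZT-TW=\sum_l\mathtt{circ}[g^l](ZD_l-D_lW)$$
vanishes outside the last column of each interval. So the displacement rank is at most $r$. The cost is $rn$ Gaussians and $O(rn\log n)$ time.

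The next two examples are not $\mathcal P$-models. For even $N$, a real $N\times N$ skew-circulant is determined by its *symbol* $N^{-1/2}\sum_ah_a\eta^a$ at the $N/2$ points with $\eta^N=-1$ and $\operatorname{Im}\eta>0$. Its generator $h$ is standard Gaussian exactly when these values are independent standard complex Gaussians.

**Antithetic matrices.** Take the top half of the rows from one $n\times n$ skew-circulant and the bottom half from another. Their symbols are
$$\sqrt{-\log U_\eta}\;e^{\mathrm i\phi_\eta}\qquad\text{and}\qquad\sqrt{-\log(1-U_\eta)}\;e^{\mathrm i\phi'_\eta}.$$
All $U_\eta\in(0,1)$ and all phases are independent and uniform. Reid et al. (2024) use this kind of antithetic coupling for the norms of dense frequency vectors.

**Block-unitary matrices.** Let $n=qN$ with $N$ even. Form a $q\times q$ array of $N\times N$ skew-circulants whose symbols at $\eta$ make up a matrix $A_\eta$. Independently for each $\eta$, obtain $A_\eta$ from a Haar unitary by multiplying its rows by the square roots of independent $\mathrm{Gamma}(q,1)$ variables. This applies the construction of Yu et al. (2016) within each frequency.

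### 3.3 Construction of Random Feature Maps

Our lower bounds allow any orthogonal preprocessing. Our upper bounds use $R_*=\tilde DHD$. Here $H$ is a normalized Hadamard matrix, $D$ is a random sign diagonal, and $\tilde D$ is an independent uniform signed permutation. This is the preprocessing of [CS] with a permutation added.

To get $k$ features, one stacks $k/n$ blocks that are independent given the preprocessing. The resulting error is $n/k$ times that of one block, plus $1-n/k$ times the mean squared conditional bias. Our constructions are unbiased, so all bounds below carry over to $k$ features.

## 4 Theoretical results

Proofs are in the Appendix. We first show that raising the rank does not decorrelate the rows of a semi-Gaussian matrix.

**Lemma 4.1.** Every semi-Gaussian matrix, of any rank and with any vectors $h^l$, has $\mu[\mathcal P]\ge1-3/n$.

In contrast, [CS, Theorem 4.4] asserts that $\mathbb P[\mu>\tau]\le4n^2e^{-\tau^2\alpha r/O(\kappa^2)}$ when each $h^l$ has $\alpha$ randomly signed entries within a common support of size $\kappa$. We read the magnitude of those entries as $(\alpha r)^{-1/2}$, as unit columns require; the printed value omits the square root. For $\tau=1/2$, constant $\kappa$ and $r\gg\log n$, the asserted bound tends to zero while the probability equals one.

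The next theorem gives the exact effect on the error. Put
$$\beta_r=\frac13+\frac2{3r^2}.$$

**Theorem 4.2 (Semi-Gaussian matrices).** For every $r\ge1$, every semi-Gaussian matrix with $r$ terms satisfies
$$\bar{\mathcal E}\ge\beta_r-Cn^{-1/2}.$$
The comb with $\min(r,\lfloor\sqrt n\rfloor)$ teeth is unbiased and has $\mathcal E(u)\le\beta_r+Cn^{-1/2}$ for all $u$.

The case $r=1$ shows that a circulant has excess $1+o(1)$. One third of this remains even at $r=n$. A different distribution on the same class of matrices does better.

**Theorem 4.3 (Toeplitz-like $\mathcal P$-models).** Let $1\le r\le n/\log n$. Every $\mathcal P$-model of displacement rank at most $r$ satisfies
$$\bar{\mathcal E}\ge\frac1r\Big(1-C\Big(\frac{r\log n}{n}\Big)^{1/8}\Big).$$
The strip matrix is unbiased and has $\mathcal E(u)\le1/r+C/n$ for all $u$.

Thus the semi-Gaussian family contains an asymptotically optimal model only for $r\le2$. In high dimension, four strips beat every semi-Gaussian matrix of every rank.

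Counting Gaussians does not prove this theorem, because the error depends only on the symmetric parts of the matrices $P_i^TP_j$. We show that a Toeplitz-like matrix nearly preserves the sign of the frequency. On positive frequencies the symmetric parts then determine the Hermitian covariance, and a rank bound in the style of Welch (1974) applies.

It is noted in [CS] that displacement rank extends to other base structures. The rate remains the same for them.

**Theorem 4.4 (General displacement operators).** Let $A,B\in\mathbb C^{n\times n}$ be normal with disjoint spectra. Every $\mathcal P$-model with $\operatorname{rank}(AT-TB)\le r$ almost surely satisfies
$$\bar{\mathcal E}\ge\frac cr-\frac Cn.$$
The constants do not depend on $A$ or $B$.

Finally, these bounds fail if the rows are only required to be Gaussian one at a time.

**Theorem 4.5 (Beyond the $\mathcal P$-model).** Every row of an antithetic or block-unitary matrix is $N(0,I_n)$, so both are unbiased. For all $u$:

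(a) The antithetic matrix has displacement rank at most $2$, is applied in $O(n\log n)$ time, and satisfies
$$\mathcal E(u)\le\frac32-\frac{\pi^2}6+\frac Cn,\qquad\text{where }\ \frac32-\frac{\pi^2}6\approx-0.145.$$

(b) The block-unitary matrix has displacement rank at most $2q$, is applied in $O(n\log n+nq)$ time, and satisfies
$$\mathcal E(u)\le-1+\frac2q+\frac{Cq^2}n.$$

For comparison, Yu et al. (2016) prove $\mathcal E(u)\le-1+O(1/n)$ for dense orthogonal random features.

## 5 Empirical Support

We ran no new experiments, but the saturation can be seen in Table 1 of [CS]. From each Gram matrix error $e$ reported there we compute $(e^2-e_{\rm Gauss}^2)/(e_{\rm circ}^2-e_{\rm Gauss}^2)$, an empirical analogue of $\mathcal E$. We use the larger feature count for each dataset.

| | $r=1$ | $r=5$ | $r=10$ | $r=20$ |
|---|---|---|---|---|
| USPS, $k=1280$ | 2.49 | 1.04 | 0.82 | 0.64 |
| DNA, $k=900$ | 3.45 | 1.08 | 0.69 | 0.46 |
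| COIL, $k=2048$ | 2.23 | 0.90 | 0.74 | 0.64 |
| Semi-Gaussian optimum $\beta_r$ | 1 | 0.36 | 0.34 | 0.335 |
| Toeplitz-like optimum $1/r$ | 1 | 0.20 | 0.10 | 0.05 |

The measured values stay above $1/3$ and fall much more slowly than $1/r$. They come from fixed datasets in moderate dimension and serve only as an illustration.

## 6 Conclusions

For the Gaussian kernel and square blocks, the optimal excess at displacement rank $r$ is $\frac13+\frac2{3r^2}$ for semi-Gaussian matrices and $1/r$ for Toeplitz-like $\mathcal P$-models. Changing the coupling between rows gains more at rank two than any $\mathcal P$-model gains at any rank. We do not know whether the rate in Theorem 4.5(b) is optimal, and we have not treated arc-cosine kernels.

## 7 Appendix

### 7.1 From error to correlations

In the lower bounds, $u$ is uniform on the sphere. Conditioning on $(\mathcal P,R)$, we may take $\mathcal P$ deterministic and $R=I$. We may also assume $\bar{\mathcal E}\le1$, since otherwise there is nothing to prove.

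Given $u$, the vector $Tu$ has covariance $\Sigma_{ij}=u^TP_i^TP_ju$. Put $\delta_i=\Sigma_{ii}-1$. Then $\delta_i\ge-1$, $\mathbb E\delta_i=0$ and, by (2), $\|\delta_i\|_2^2\le2$.

For $0<\epsilon\le1/(18\lambda)$, define the set of good rows and their correlation energy by
$$\mathcal G=\{i:\|\delta_i\|_2\le\epsilon\},\qquad\mathcal C=\frac1n\sum_{i,j\in\mathcal G}\mathbb E(\Sigma_{ij}-1_{i=j})^2.$$
Let $T_{\mathcal G}$ be $T$ with the other rows set to zero. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Lemma 7.1.**

(i) $|\mathcal G^c|\le C\sqrt n/\epsilon^2$ and $\|\frac1n\sum_i\delta_i\|_2\le Cn^{-1/2}$.

(ii) $\bar{\mathcal E}\ge(1-9\lambda\epsilon)\,\mathcal C-C/n$.

(iii) For deterministic subspaces $U,V\subset\mathbb C^n$ of dimension at most $d$,
$$\mathbb E\|\Pi_{U^\perp}T\Pi_{V^\perp}\|_F^2\ge n^2\Big(1-C\sqrt{(d+|\mathcal G^c|)/n}\Big).$$

*Proof.* (i) Put $v_i=\|\delta_i\|_2$ and $\nu=\frac1n\sum_iv_i^2$. The bias at $u$ is
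$$b(u)=\frac{e^{-\lambda/2}}n\sum_i\Big(-\frac\lambda2\delta_i+\psi(\delta_i)\Big),\qquad\psi(\delta)=e^{-\lambda\delta/2}-1+\frac{\lambda\delta}2.$$
For $\delta\ge-1$ we have $c\delta^2/(1+\delta^2)\le\psi(\delta)\le C\delta^2$. Cauchy–Schwarz and (3) give
$$v_i^4\le\mathbb E\Big[\frac{\delta_i^2}{1+\delta_i^2}\Big](v_i^2+81v_i^4).$$
Hence $\mathbb E\psi(\delta_i)\ge cv_i^2$, and so $\mathbb Eb^2\ge c\nu^2$. Since $\bar{\mathcal E}\le1$, we also have $\mathbb Eb^2\le C/n$. Thus $\nu\le Cn^{-1/2}$, and Markov's inequality bounds $|\mathcal G^c|$. Moreover,
$$\Big\|\frac1n\sum_i\delta_i\Big\|_2\le C\|b\|_2+\frac Cn\sum_i\|\delta_i\|_4^2\le Cn^{-1/2}.$$

(ii) Given $u$, the error is $b(u)^2$ plus $n^{-2}$ times a sum of covariances of the form (1). The $i$th diagonal term is $\frac12(1-e^{-\lambda(1+\delta_i)})^2$. Its second derivative in $\delta_i\ge-1$ is bounded, so its mean is at least $\frac12(1-e^{-\lambda})^2-Cv_i^2$.

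All off-diagonal terms are nonnegative. For distinct $i,j\in\mathcal G$, the mean of the term is at least
$$\frac{\lambda^2e^{-\lambda}}2\,\mathbb E\Big[\Sigma_{ij}^2\Big(1-\frac\lambda2(\delta_i+\delta_j)\Big)\Big]\ge\frac{\lambda^2e^{-\lambda}}2(1-9\lambda\epsilon)\,\mathbb E\Sigma_{ij}^2,$$
by Cauchy–Schwarz and (3). Summing gives
$$\bar{\mathcal E}\ge cn\nu^2-C\nu+(1-9\lambda\epsilon)(\mathcal C-\nu).$$
Minimizing over $\nu$ proves (ii).

(iii) We have $\frac1n\sum_i\delta_i=u^T(\frac1n\mathbb ET^TT-I)u$. So (i) and (2) give $\|\mathbb ET^TT\|_F\le Cn^{3/2}$. By (ii) we have $\mathcal C\le C$, so
$$\|\mathbb ET_{\mathcal G}T_{\mathcal G}^T\|_F\le n\big(\sqrt n+\sqrt{n\mathcal C}\big)\le Cn^{3/2}.$$
A projection of rank $d$ has Frobenius norm $\sqrt d$. Therefore
$$\mathbb E\|\Pi_UT\|_F^2+\mathbb E\|T\Pi_V\|_F^2\le Cn^{3/2}\sqrt d+2n|\mathcal G^c|.$$
Subtracting this from $\mathbb E\|T\|_F^2=n^2$ proves (iii). ∎

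We also need a matrix form of $\mathcal C$. Write $T'=T_{\mathcal G}$ and define an operator on $\mathbb C^n\otimes\mathbb C^n$ by
$$\Lambda_{ia,jb}=\tfrac12\mathbb E\big[T'_{ia}T'_{jb}+T'_{ib}T'_{ja}\big].$$
Let $I_{\mathcal G}$ project onto $\mathbb C^{\mathcal G}\otimes\mathbb C^n$. For good $i,j$, the $(i,j)$ block of $\Lambda$ is the symmetric part of $P_i^TP_j$. So (2) gives
$$\mathcal C\ge\frac{2\|\Lambda-I_{\mathcal G}\|_F^2}{n^2(n+2)}.\tag{4}$$
Expanding the definition gives
$$(y_1\otimes\bar x_1)^*\Lambda(y_2\otimes\bar x_2)=\tfrac12\mathbb E\Big[(y_1^*T'x_1)\overline{(y_2^*T'x_2)}+(y_1^*T'\bar x_2)\overline{(y_2^*T'\bar x_1)}\Big].\tag{5}$$

### 7.2 The upper bounds in Theorems 4.2 and 4.3

**Lemma 7.2.** Let $M$ have zero diagonal, entries in $[-1,1]$, and at most one nonzero entry in each row and column. For any unit vector $u$, put $w=R_*u$ and $\rho=w^TMw$. Then
$$\mathbb E[\cosh(\lambda\rho)-1]\le\Big(1+\frac Cn\Big)\frac{\lambda^2}{2n^2}\sum_{a<b}(M_{ab}+M_{ba})^2.$$

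*Proof.* Put $\zeta=\sum_aw_a^4$. It depends only on $D$, and $\mathbb E\zeta\le3/n$. Condition on $D$ and on the permutation. Then $\rho$ is quadratic in the remaining signs, with second moment
$$\sigma^2=\sum_{a<b}(M_{ab}+M_{ba})^2w_a^2w_b^2\le2\zeta.$$
Since $|\rho|\le1$, we have $\cosh(\lambda\rho)-1\le\lambda^2\rho^2/2+C\rho^4$. By (3), its conditional mean is at most $\frac{\lambda^2}2\sigma^2(1+C\zeta)$. The average of $w_a^2w_b^2$ over the permutation is at most $1/(n(n-1))$. Finally average over $D$. ∎

Consider $T=\sum_l\mathtt{circ}[g^l]D_l$ with diagonal $D_l$ satisfying $\sum_lD_l^2=I$. Put $\Gamma_{ab}=\sum_l(D_l)_{aa}(D_l)_{bb}$. Then $P_i^TP_j$ is the entrywise product of $\Gamma$ and $Z^{i-j}$. In particular, every row is $N(0,I_n)$. By (1) and Lemma 7.2,
$$\mathcal E(u)\le\frac{1+C/n}{n^2}\Big(\sum_{a\ne b}\Gamma_{ab}^2+\sum_a\Gamma_{a,a+n/2}^2\Big)\le\Big(1+\frac Cn\Big)\frac{\|\Gamma\|_F^2}{n^2}.$$

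For strips, $\|\Gamma\|_F^2\le n(n/r+1)$. This proves the upper bound in Theorem 4.3.

For the comb with $r$ teeth, write $W^s=Z^sF_s$ and absorb $Z^s$ into the Gaussian circulant. This gives $D_l=r^{-1/2}F_{\lfloor ln/r\rfloor}$. The sign changes cut the coordinates into $r$ intervals of length at most $n/r+1$. Between intervals $p$ and $p'$ we have $\Gamma_{ab}=1-2|p-p'|/r$. For each $p$,
$$\sum_{p'}\Big(1-\frac{2|p-p'|}r\Big)^2=\sum_{d=0}^{r-1}\Big(1-\frac{2d}r\Big)^2=r\beta_r.$$
Hence $\mathcal E(u)\le\beta_r+Cr/n$. Using $\min(r,\lfloor\sqrt n\rfloor)$ teeth proves the upper bound in Theorem 4.2.

### 7.3 Lemma 4.1 and the lower bound in Theorem 4.2

Put $S_l=\mathtt{scirc}[h^l]$. Rows $i$ and $j$ of a Gaussian circulant have cross-covariance $Z^{i-j}$. Therefore
$$P_i^TP_j=M_{i-j},\qquad M_s=\sum_lS_l^TZ^sS_l.$$

*Proof of Lemma 4.1.* The matrices $S_l$ and $S_l^T$ commute with $W$, and $S_lS_l^T$ has constant diagonal $|h^l|^2$. Thus
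$$\operatorname{tr}(W^TM_1)=\sum_l\operatorname{tr}(S_lS_l^TF_1)=n-2.$$
The left side equals $\sum_{a<n-1}(M_1)_{a+1,a}-(M_1)_{0,n-1}$, and all entries of $M_1$ lie in $[-1,1]$. So the $n-1$ superdiagonal entries of $P_0^TP_1=M_1^T$ sum to at least $n-3$. Cauchy–Schwarz gives $\mu\ge(n-3)/n$. ∎

**Lemma 7.3.** The quantity $\Theta=n^{-2}\sum_{s=0}^{n-1}\|M_s\|_F^2$ is at least $\beta_r$. Also $\sum_s\operatorname{tr}(M_s^2)\ge0$.

*Proof.* Write $Z=\sum_\omega\omega f_\omega f_\omega^*$. Then $M_s=\sum_\omega\omega^sN_\omega$, where $N_\omega=\sum_lS_l^Tf_\omega f_\omega^*S_l$. These matrices are positive semidefinite, have rank at most $r$, and have total trace $n$. Hence
$$\sum_s\operatorname{tr}(M_s^2)=n\sum_\omega\operatorname{tr}(N_\omega N_{\bar\omega})\ge0,\qquad\Theta=\frac1n\sum_\omega\|N_\omega\|_F^2\ge\frac1r.$$
This settles $r=1$. Assume from now on that $r\ge2$.

*An energy on the integers.* The vectors $\varphi_k(a)=n^{-1/2}e^{-\mathrm i\pi(2k+1)a/n}$ form an orthonormal eigenbasis of $W$. Let $S_l\varphi_k=\hat h^l_k\varphi_k$ and $Q_{kk'}=\sum_l\overline{\hat h^l_k}\,\hat h^l_{k'}$. The matrix $Q$ is positive semidefinite, with rank at most $r$ and trace $n$, and
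$$\varphi_k^*M_s\varphi_{k'}=Q_{kk'}\,\varphi_k^*Z^s\varphi_{k'}.$$
Since $Z^s=W^sF_s$, summing a geometric series gives
$$|\varphi_k^*Z^s\varphi_{k+d}|^2=\begin{cases}(1-2s/n)^2,&d=0,\\[1mm]\dfrac{4\sin^2(\pi sd/n)}{n^2\sin^2(\pi d/n)},&0<d<n.\end{cases}$$
The averages over $s$ are $\frac13+\frac2{3n^2}$ and $\frac{2}{n^2\sin^2(\pi d/n)}$, respectively. In both cases the average equals $\sum_{j\in\mathbb Z}p(d+jn)$, where
$$p(0)=\frac13,\qquad p(d)=\frac2{\pi^2d^2}\quad(d\ne0).$$
Taking the indices of $Q$ modulo $n$, we obtain
$$\Theta=\sum_{d\in\mathbb Z}p(d)\,\chi(d),\qquad\chi(d)=\frac1n\sum_k|Q_{k,k+d}|^2.$$

We have $\chi\ge0$ and $\chi(0)\ge1$. The matrix $(|Q_{kk'}|^2)$ is positive semidefinite by the Schur product theorem. Hence $\chi(d)=\sum_{j=0}^{n-1}\chi_je^{2\pi\mathrm ijd/n}$ with all $\chi_j\ge0$. The rank and trace of $Q$ give $\chi_0=\|Q\|_F^2/n^2\ge1/r$.

*A certificate.* We use the linear programming method for energy minimization, as in Cohn & Kumar (2007). Let $\hat\phi(t)=\frac4{3r}(1-r|t|)_+^3$. Direct integration gives
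$$\phi(x)=\int\hat\phi(t)e^{2\pi\mathrm ixt}dt=\frac2{\pi^2x^2}\Big(1-\frac{\sin^2(\pi x/r)}{(\pi x/r)^2}\Big),\qquad\phi(0)=\frac2{3r^2}.$$
So $\phi\le p$ on $\mathbb Z$; at $0$ this uses $r\ge2$. By Poisson summation,
$$\sum_{d\in\mathbb Z}\phi(d)\chi(d)=\sum_j\chi_j\sum_{m\in\mathbb Z}\hat\phi(m+j/n)\ge\chi_0\,\hat\phi(0)\ge\frac4{3r^2}.$$
Therefore
$$\Theta\ge\Big(\frac13-\frac2{3r^2}\Big)\chi(0)+\frac4{3r^2}\ge\beta_r.\qquad∎$$

*Proof of the lower bound in Theorem 4.2.* All $\delta_i$ coincide. By Lemma 7.1(i), every row is good for $\epsilon=Cn^{-1/2}$. Using (2), $\operatorname{tr}M_0=n$ and Lemma 7.3,
$$\mathcal C=\sum_s\mathbb E(u^TM_su)^2-1\ge\frac{n^2(1+\beta_r)}{n(n+2)}-1\ge\beta_r-\frac4n.$$
Lemma 7.1(ii) completes the proof. ∎

### 7.4 Separated parts of the spectrum

Let $A,B$ be normal with disjoint spectra, with orthonormal eigenvectors $Af_j=\omega_jf_j$ and $B\varphi_k=\eta_k\varphi_k$. Put $\hat T_{jk}=f_j^*T\varphi_k$. In these bases, $AT-TB$ has entries $(\omega_j-\eta_k)\hat T_{jk}$.

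Let $\mathcal T$ be the complex linear space of matrices $T$ obtained by allowing $g\in\mathbb C^t$. The minors of order $r+1$ of $AT-TB$ are polynomials in $g$ that vanish almost everywhere on $\mathbb R^t$. Hence every $T\in\mathcal T$ has displacement rank at most $r$.

Say that a pair of subspaces $(U,V)$ *absorbs* $X$ if $\Pi_{U^\perp}X\Pi_{V^\perp}=0$. A sum of matrices is absorbed by the sum of their absorbing pairs.

It is well known that separated blocks of $\hat T$ have low numerical rank (Martinsson et al., 2005; Beckermann & Townsend, 2017). We use the rational-function argument of the latter paper. Theorem 2.1 lets us choose the subspaces independently of $T$.

**Lemma 7.4.** Let $\mathcal I,\mathcal J$ be index sets. Let $\ell_1,\ell_2$ be affine functions such that
$$\xi_{jk}=\frac{\ell_1(\omega_j)\,\ell_2(\eta_k)}{\ell_2(\omega_j)\,\ell_1(\eta_k)}$$
has nonzero denominator on $\mathcal I\times\mathcal J$. For each integer $L\ge1$, a single pair of subspaces of dimension at most $rL$ absorbs
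$$\sum_{j\in\mathcal I,\,k\in\mathcal J}(1-\xi_{jk}^L)\,\hat T_{jk}\,f_j\varphi_k^*\qquad\text{for all }T\in\mathcal T.$$

*Proof.* By the second part of Theorem 2.1,
$$(\omega_j-\eta_k)\hat T_{jk}=\sum_{l<r}\big(p_l(j)\alpha_l(k)+\alpha'_l(j)q_l(k)\big),$$
where only $\alpha_l$ and $\alpha_l'$ depend on $T$.

The number $1-\xi_{jk}$ is a constant multiple of $(\omega_j-\eta_k)/(\ell_2(\omega_j)\ell_1(\eta_k))$. Expanding $1-\xi^L=(1-\xi)\sum_{s<L}\xi^s$ therefore gives
$$\frac{1-\xi_{jk}^L}{\omega_j-\eta_k}=\sum_{s<L}x_s(j)y_s(k)$$
for functions $x_s,y_s$ independent of $T$. Multiply the two displays. The result is absorbed by the span $U$ of the vectors $\sum_{j\in\mathcal I}x_s(j)p_l(j)f_j$ and the span $V$ of the vectors $\sum_{k\in\mathcal J}\overline{y_s(k)q_l(k)}\,\varphi_k$. ∎

### 7.5 The lower bound in Theorem 4.3

Here $(A,B)=(Z,W)$. Take $\epsilon=n^{-1/8}$, so that $|\mathcal G^c|\le Cn^{3/4}$. Put $\theta=\sqrt{r\log n/n}$. We may assume that $\theta$ is below a small constant. Otherwise the claim follows, after enlarging $C$, from the bound $\bar{\mathcal E}\ge-C/n$ in Lemma 7.1(ii).

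*Step 1: positive and negative frequencies decouple.* Apply Lemma 7.4 with
$$\mathcal I=\{j:\operatorname{Im}\omega_j\ge\theta\},\qquad\mathcal J=\{k:\operatorname{Im}\eta_k<0\},$$
and with $\ell_1(z)=z-\mathrm i$, $\ell_2(z)=z+\mathrm i$ and $L=\lceil\theta^{-1}\log n\rceil$. On the unit circle,
$$\Big|\frac{z-\mathrm i}{z+\mathrm i}\Big|^2=\frac{1-\operatorname{Im}z}{1+\operatorname{Im}z}.$$
Thus $|\xi_{jk}|^L\le e^{-\theta L}\le1/n$. Let $(U,V)$ be the absorbing pair, and define $\mathcal Y$ and $\mathcal X$ by
$$\mathcal Y=\operatorname{span}\{f_j\}_{j\in\mathcal I}\cap U^\perp\cap\mathbb C^{\mathcal G},\qquad\bar{\mathcal X}=\operatorname{span}\{\varphi_k\}_{k\in\mathcal J}\cap V^\perp.$$
Since $rL\le2\theta n$, both have dimension at least $n/2-d$, where $d=C(\theta n+n^{3/4})$.

The matrices $Z$ and $W$ are real, so conjugation exchanges positive and negative frequencies. Hence $\mathcal Y\perp\bar{\mathcal Y}$ and $\mathcal X\perp\bar{\mathcal X}$. Let $Y,X$ be matrices whose columns are orthonormal bases of $\mathcal Y,\mathcal X$. Put
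$$T_+=Y^*TX,\qquad T_-=Y^*T\bar X.$$
By Lemma 7.4, $T_-$ is a compression of the matrix $(\xi_{jk}^L\hat T_{jk})$. So $\mathbb E\|T_-\|_F^2\le1$.

*Step 2: rank and trace.* Let $K=\mathbb E[\operatorname{vec}T_+(\operatorname{vec}T_+)^*]$. The matrix $T_+$ is a linear function of the block
$$\big((\omega_j-\eta_k)\hat T_{jk}\big)_{\operatorname{Im}\omega_j>0,\ \operatorname{Im}\eta_k>0}.$$
As $T$ ranges over $\mathcal T$, these blocks form a linear space of matrices of rank at most $r$, with at most $n/2$ rows and columns. Theorem 2.1 gives $\operatorname{rank}K\le nr/2$.

Since $T$ is real, its compression to $(\mathcal Y\oplus\bar{\mathcal Y})\times(\mathcal X\oplus\bar{\mathcal X})$ has squared norm $2\|T_+\|_F^2+2\|T_-\|_F^2$. Lemma 7.1(iii) now gives
$$\operatorname{tr}K\ge\frac{n^2}2\big(1-C\sqrt{d/n}\big).$$
Cauchy–Schwarz over the nonzero eigenvalues of $K$ yields
$$\|K-2I\|_F\ge\frac{\operatorname{tr}K-nr}{\sqrt{nr/2}}\ge\sqrt{\frac{n^3}{2r}}\,\big(1-C\sqrt{d/n}\big).$$

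*Step 3: four compressions.* We have $Y^*T_{\mathcal G}=Y^*T$. By (5), the compression of $\Lambda-I_{\mathcal G}$ to $\mathcal Y\otimes\bar{\mathcal X}$ is $\frac12(K+K'-2I)$, where $\|K'\|_F\le\mathbb E\|T_-\|_F^2\le1$.

The entries of $\Lambda-I_{\mathcal G}$ are symmetric in the column indices $a,b$. So its compression to $\mathcal Y\otimes\mathcal X$ has the same entries, rearranged. Its compressions to $\bar{\mathcal Y}\otimes\mathcal X$ and $\bar{\mathcal Y}\otimes\bar{\mathcal X}$ are the conjugates of these two. The four subspaces are mutually orthogonal, so
$$\|\Lambda-I_{\mathcal G}\|_F^2\ge\|K+K'-2I\|_F^2\ge\frac{n^3}{2r}\big(1-C\sqrt{d/n}\big).$$
By (4) and Lemma 7.1(ii),
$$\bar{\mathcal E}\ge\frac1r\big(1-C\theta^{1/2}-Cn^{-1/8}\big)-\frac Cn.$$
This implies the stated bound. ∎

### 7.6 Proof of Theorem 4.4

We show that a constant fraction of the mass of $\hat T$ lies on $O(rn)$ fixed positions. Regard the $2n$ eigenvalues $\omega_j,\eta_k$, with multiplicity, as nodes in the plane. We split them recursively by the circle construction of Har-Peled (2011), until every part has at most $C_0r$ nodes. The constant $C_0\ge2$ is chosen below.

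*One split.* Consider a part with $N>C_0r$ nodes, and put $L=\lceil\sqrt{N/r}\rceil$. Take a smallest closed disc containing at least $N/32$ of its nodes. Let it have center $z_0$ and radius $\rho$.

Suppose $\rho>0$. The concentric disc of radius $2\rho$ is covered by 16 discs of radius $\rho/\sqrt2$, so it contains at most $N/2$ nodes. Divide $\{\rho<|z-z_0|\le2\rho\}$ into $L$ annuli, each with radius ratio $2^{1/L}$. One of them contains at most $N/L$ nodes. Split the part along the inner circle of that annulus, counting nodes on the circle as inner.

Suppose instead $\rho=0$. Take $\lceil N/32\rceil$ of the nodes at $z_0$ as the inner part, with an empty annulus. Since the spectra are disjoint, all nodes at $z_0$ belong to the same one of $A$ and $B$.

In either case both new parts have at most $31N/32$ nodes. Now consider the positions $(j,k)$ whose two nodes this split separates.

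- Positions with a node in the annulus are absorbed by adding that node's eigenvector to $U$ or $V$.
- For the remaining positions with $\omega_j$ inner, apply Lemma 7.4 with $(\ell_1,\ell_2)=(z-z_0,\,1)$.
- For the remaining positions with $\eta_k$ inner, apply it with $(\ell_1,\ell_2)=(1,\,z-z_0)$.

In the last two cases $|\xi_{jk}|^L\le1/2$. The split adds at most $2rL+N/L\le5\sqrt{rN}$ to each of $\dim U$ and $\dim V$.

*All splits.* Charge $5\sqrt{r/N}$ to each node of the part being split. The parts containing a given node shrink geometrically, so its total charge is at most $C/\sqrt{C_0}$. Hence $\dim U,\dim V\le Cn/\sqrt{C_0}$.

Let $\mathcal N$ be the set of positions whose two nodes are never separated. Then $|\mathcal N|\le C_0rn$. We have obtained a decomposition
$$T=T_{\mathcal N}+T_1+T_2.$$
Here $T_{\mathcal N}$ keeps the entries of $\hat T$ on $\mathcal N$, $\|T_1\|_F\le\frac12\|T\|_F$, and $(U,V)$ absorbs $T_2$.

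Take $\epsilon=1/(18\lambda)$, so that $|\mathcal G^c|\le C\sqrt n$. Write $\|X\|=(\mathbb E\|X\|_F^2)^{1/2}$. For $C_0$ large, Lemma 7.1(iii) gives $\|\Pi_{U^\perp}T\Pi_{V^\perp}\|\ge0.9n$, and hence $\|T_{\mathcal N}\|\ge0.4n$. Also $\|T-T_{\mathcal G}\|\le0.1n$. Therefore
$$\sum_{(j,k)\in\mathcal N}\mathbb E|f_j^*T_{\mathcal G}\varphi_k|^2\ge0.09n^2.$$

By (5), the diagonal entry of $\Lambda$ at $f_j\otimes\bar\varphi_k$ is at least half the corresponding summand. Cauchy–Schwarz gives $\|\Lambda\|_F^2\ge cn^3/r$, so
$$\|\Lambda-I_{\mathcal G}\|_F^2\ge\frac{cn^3}{2r}-n^2.$$
Now apply (4) and Lemma 7.1(ii). ∎

### 7.7 Proof of Theorem 4.5

**Lemma 7.5.** Let $(E_\eta,E'_\eta)$ be independent pairs of standard exponential variables, each pair with covariance $\gamma$. Let $\phi_\eta,\phi'_\eta$ be uniform phases, independent of each other and of the pairs. For weights $m_\eta\ge0$ summing to one, put
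$$Y=\sum_\eta\sqrt{2m_\eta E_\eta}\cos\phi_\eta,\qquad Y'=\sum_\eta\sqrt{2m_\eta E'_\eta}\cos\phi'_\eta.$$
Then
$$\operatorname{Cov}\big(\cos\sqrt\lambda Y,\cos\sqrt\lambda Y'\big)=\frac{\lambda^2e^{-\lambda}}4\,\gamma\sum_\eta m_\eta^2+O\Big(\sum_\eta m_\eta^3\Big).$$

*Proof.* Given the exponential variables, $Y$ and $Y'$ are independent. The conditional mean of $\cos\sqrt\lambda Y$ is $\prod_\eta J_0(\sqrt{2\lambda m_\eta E_\eta})$, where $J_0$ is the Bessel function.

Each factor has mean $e^{-\lambda m_\eta/2}$ and equals $1-\lambda m_\eta E_\eta/2+O(m_\eta^2E_\eta^2)$. So the two factors at $\eta$ have covariance $\lambda^2\gamma m_\eta^2/4+O(m_\eta^3)$. The mean of the product of the two cosines is therefore
$$e^{-\lambda}\prod_\eta\Big(1+\frac{\lambda^2\gamma}4m_\eta^2+O(m_\eta^3)\Big).$$
Expand the product and use $(\sum m_\eta^2)^2\le\sum m_\eta^3$. ∎

*Structure.* For the antithetic matrix, $ZT-TW$ vanishes outside rows $0$ and $n/2$. The block-unitary matrix commutes with $W'=I_q\otimes W_N$, where $W_N$ is the skew shift of order $N$. Hence
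$$ZT-TW=(Z-W')T-T(W-W'),$$
and both differences have rank at most $q$. The running times follow by applying the FFT.

Call each half of the antithetic matrix, and each block row of the block-unitary matrix, a *group*. Within a group, all symbols are independent standard complex Gaussians. So the rows of a group are jointly Gaussian, and each is $N(0,I_n)$.

For the antithetic matrix, set $q=1$ and $N=n$ in what follows. Let $f$ be the fraction of ordered pairs of rows that lie in different groups. Then $f=1/2$ in (a) and $f=1-1/q$ in (b). Put $w=R_*u$. The estimate is unbiased given $w$, so it suffices to average the conditional covariances.

*Pairs in the same group.* Their correlation is $w^T(W')^sw$ for some $0<s<N$. It vanishes for $s=N/2$, because $(W')^{N/2}$ is antisymmetric. For the other $s$, Lemma 7.2 applies with $\sum_{a<b}(M_{ab}+M_{ba})^2=n$. These pairs contribute at most $1-f+C/n$ to $\mathcal E(u)$.

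*Pairs in different groups.* Split $w$ into $q$ blocks of length $N$. Let $\hat w_\eta\in\mathbb C^q$ list their coefficients along the unit eigenvector of $W_N$ with eigenvalue $\eta$. Given $w$, the two coordinates of $Tw$ have the form in Lemma 7.5, with $m_\eta=2|\hat w_\eta|^2$.

In (a),
$$\gamma=\int_0^1\log x\,\log(1-x)\,dx-1=1-\frac{\pi^2}6.$$

In (b), the Haar unitary sends $\hat w_\eta/|\hat w_\eta|$ to a uniform unit vector $y\in\mathbb C^q$. Its phases are uniform, mutually independent, and independent of its moduli. Since $\mathbb E|y_p|^2|y_{p'}|^2=1/(q(q+1))$ for $p\ne p'$,
$$\gamma=\frac{q^2}{q(q+1)}-1=-\frac1{q+1}.$$

It remains to average the weights. Condition on everything except the signs in $\tilde D$. Let $s_p$ and $\zeta_p$ be the sums of squares and of fourth powers in block $p$ of $w$. The variables $|\hat w_{\eta,p}|^2$ are independent over $p$ and have mean $s_p/N$. For independent signs,
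$$\mathbb E\Big|\sum_a\pm z_a\Big|^4=2\Big(\sum_a|z_a|^2\Big)^2+\Big|\sum_az_a^2\Big|^2-2\sum_a|z_a|^4.$$
So their variances are at least $(s_p^2-2\zeta_p)/N^2$. We have $\sum_ps_p=1$, $\sum_ps_p^2\ge1/q$ and $\mathbb E\sum_p\zeta_p\le3/n$. Summing over the $N/2$ frequencies gives
$$\mathbb E\sum_\eta m_\eta^2\ge\frac2N\Big(1+\frac1q-\frac6n\Big)=\frac2n\Big(q+1-\frac{6q}n\Big).$$
Khintchine's inequality and the triangle inequality give $\|m_\eta\|_3\le C/N$. Hence $\mathbb E\sum_\eta m_\eta^3\le Cq^2/n^2$.

Since $\gamma<0$, Lemma 7.5 shows that pairs in different groups contribute at most $f\gamma(q+1)+Cq^2/n$. In total,
$$\mathcal E(u)\le1-f+f\gamma(q+1)+\frac{Cq^2}n.$$
The main term equals $\frac32-\frac{\pi^2}6$ in (a) and $-1+\frac2q$ in (b). ∎
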